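# Gradient-Bounded Value Functions: Local Certificates for Valid Cuts and the Limits of Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-bounded dynamic programming approximates a value function on $\mathbb Z^n$ from above by hyperplanes that interpolate it at a state and at the $n$ successors of that state. We ask when these cuts are valid, and whether validity can be established locally or by induction over time. Submodularity and concave extensibility do not suffice, and for $n\ge3$ no fixed neighbourhood decides whether a single cut is valid. Nevertheless, all cuts of an arbitrary function are valid as soon as each is valid within distance $n!$ of its base point. This distance cannot be reduced below $n^{(1/2-o(1))n}$. The result extends the polyhedrality of the hypermetric cone from quadratic to arbitrary functions. We then determine exactly which functions admit an inductive guarantee under multinomial logit pricing with unrestricted prices. At every arrival rate they depend, up to an affine term, on at most two aggregate order counts. A four-period example shows that none remain once three or more slots have capacities.

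## 1 Introduction

Stochastic dual dynamic programming represents a concave value function as a minimum of affine cuts [11]. With integer states, valid cuts are harder to obtain and generally require additional optimisation problems to be solved [12,17]. Lebedev, Goulart and Margellos [9] proposed a much cheaper construction, which uses the vector of forward differences as the slope of the cut. Their justification has two parts. A submodularity test is run on a small neighbourhood of the current state, and the Bellman operator is assumed to preserve submodularity and concave extensibility.

In this paper, we study the functions for which all forward-difference cuts are valid. We call them *gradient-bounded*, and we ask one question about each part of the justification. How large must the neighbourhood be for a local test to be conclusive? Which value functions can be shown to remain gradient-bounded by induction over time?

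We show that the required radius is finite and of order $n^{\Theta(n)}$. The closest earlier work concerns quadratic functions, for which gradient-boundedness turns out to be the classical notion of hypermetricity. Deza, Grishukhin and Laurent [4] proved that finitely many hypermetric inequalities imply all others. An argument of Lovász based on Minkowski's theorem bounds their coefficients by $2^n n!/\binom{2n}{n}$ [5, Section 14.2], and complete lists are known for $n\le7$ [3]. These results use the periodic Delaunay tessellation of a quadratic form. We borrow the use of Minkowski's theorem, but assume neither periodicity nor concavity. Our lower bound rests on the ill-conditioned matrices of Alon and Vũ [2]. Similar growth is known for volumes of Delaunay simplices [14].

For the second question we consider multinomial logit pricing [1,6], the application treated in [8,9]. Structural properties of value functions are usually proved by finding a cone of functions that the Bellman operator preserves [15]. For logit pricing, monotonicity of marginal values is known for two products [16]. We prove a converse: any such induction that is insensitive to scaling and to affine terms is confined to functions of two aggregate variables, however small the arrival rate is.

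Section 2 sets up the two questions, and Sections 3 and 4 answer them. Section 5 treats capacities by means of an example, and Section 6 lists what remains open. The longer proofs are collected in the Appendix.

*Notation:* Let $S:=\{1,\dots,n\}$ and $S_0:=S\cup\{0\}$. We write $1_s$ for the $s$-th unit vector, with $1_0:=0$, and $\mathbf 1$ for the all-ones vector. We set $x(A):=\sum_{s\in A}x_s$ and $\nabla_sf(x):=f(x+1_s)-f(x)$, so that $\nabla_0f=0$. The positive and negative parts of $a$ are $a^+$ and $a^-$, so that $a=a^+-a^-$.

## 2 Problem statement

The state space $X$ is either $\mathbb Z^n$ or a box $\{x\in\mathbb Z^n\mid 0\le x\le\bar x\}$ with $\bar x\ge\mathbf 1$. Let $Y_+(x):=\{x+1_s\}_{s\in S_0}$ and $X^\circ:=\{x\mid Y_+(x)\subset X\}$. For $f:X\to\mathbb R$ and $x\in X^\circ$, the *cut* at $x$ and its *gap* at $y\in X$ are

$$H_x(y):=f(x)+\sum_{s\in S}(y_s-x_s)\nabla_sf(x),\qquad G_x(y):=H_x(y)-f(y).$$

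Thus $H_x$ is the affine function that agrees with $f$ on $Y_+(x)$. The cut is *valid* if $G_x\ge0$ on $X$.

**Definition 1.** A function is *gradient-bounded* if its cut at every $x\in X^\circ$ is valid.

On $\mathbb Z^n$, a function is *submodular* if $\nabla_i\nabla_jf\le0$ for all $i\ne j$. It has *diminishing returns* if this also holds for $i=j$. It is *concave extensible* if it is the restriction of a concave function on $\mathbb R^n$.

A gradient-bounded function on $\mathbb Z^n$ is the minimum of its cuts, and $G_x(x+1_i+1_j)=-\nabla_i\nabla_jf(x)$. Hence

$$\text{gradient-bounded}\ \Rightarrow\ \text{submodular and concave extensible}\ \Rightarrow\ \text{diminishing returns}.\tag{1}$$

The first implication cannot be reversed. For $f(x)=-\langle c,x\rangle^2$, direct expansion gives

$$G_x(x+b)=\langle c,b\rangle^2-\sum_{s\in S}c_s^2b_s.\tag{2}$$

With $c=(1,2)$ the function is concave and strictly submodular, yet the gap at $b=(-1,1)$ is $-2$. The proof of [9, Proposition 1] infers validity from submodularity and concave extensibility, so that step needs a stronger hypothesis.

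More generally, $-\langle x,Qx\rangle$ with $Q$ symmetric is gradient-bounded if and only if $\langle b,Qb\rangle\ge\sum_sQ_{ss}b_s$ for all $b\in\mathbb Z^n$. These are the hypermetric inequalities for the distances $\langle 1_i-1_j,Q(1_i-1_j)\rangle$ on $S_0$.

In the pricing problem, $x_s$ counts the orders in slot $s$. At prices $d$, an order for slot $s$ earns $r+d_s$ and arrives with probability

$$\frac{\lambda\exp(\alpha_s-\beta d_s)}{1+\sum_k\exp(\alpha_k-\beta d_k)},\qquad \beta>0.$$

**Assumption 1.** The arrival rate $\lambda\in(0,1)$ is fixed and prices range over $\mathbb R^n$.

The optimal prices add a common mark-up to the opportunity costs [6]. This gives the Bellman operator the closed form [8, Appendix B]

$$(\mathcal T_{w,\beta}f)(x)=f(x)+\frac\lambda\beta\,W\Big(\sum_s w_s\,e^{\beta\nabla_sf(x)}\Big),\tag{3}$$

where $w_s:=\exp(\alpha_s+\beta r-1)$ and $W$ is the Lambert function. On a box, full slots are omitted from the sum.

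**Definition 2.** Fix one operator $\mathcal T=\mathcal T_{w^0,\beta^0}$. A family of functions on $X$ is *inductive* if it is closed under $\mathcal T$, under multiplication by positive constants and under addition of affine functions.

Each of the three classes in (1) is closed under the last two operations. In particular, the preservation hypothesis in [9, Assumption 2] asks for the middle class to be inductive.

An inductive family is closed under every $\mathcal T_{w,\beta}$ with the same $\lambda$, because

$$\mathcal T_{w,\beta}f=c^{-1}\big(\mathcal T(cf+\ell)-\ell\big),\qquad c:=\frac{\beta}{\beta^0},\quad \ell(x):=\frac1{\beta^0}\sum_sx_s\ln\frac{w_s}{w_s^0}.\tag{4}$$

## 3 Local certification of cuts

We first show that a cut cannot be tested locally in isolation, even when $f$ is known to have the properties assumed in [9].

**Proposition 1.** *Let $n\ge3$ and $m\in\mathbb N$. There are two submodular and concave extensible functions on $\mathbb Z^n$ that differ only at one point $y$, with $\|y\|_\infty>m$, such that the cut at $0$ is valid for exactly one of them.*

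The situation changes when all cuts are tested together.

**Definition 3.** The *certification radius* $R(n)$ is the least integer $R$ with the following property. For every $X$ and every $f:X\to\mathbb R$, if $G_x(y)\ge0$ for all $(x,y)\in X^\circ\times X$ with $\|y-x\|_\infty\le R$, then $f$ is gradient-bounded.

**Theorem 2.** *The certification radius is finite and satisfies*

$$n^{(1/2-o(1))n}\le R(n)\le n!.$$

*The lower bound holds even for concave, submodular quadratic functions on $\mathbb Z^n$.*

The upper bound is independent of the size of $X$ and assumes nothing about $f$. Its proof finds, for any distant pair $(x,y)$, a state $z$ near $x$ and closer to $y$, such that the local inequalities force $H_z(y)\le H_x(y)$.

The test in [9] uses the window $Z(x):=\{x+1_i+1_j\}_{i,j\in S_0}$. The gaps that can be computed within this window are $G_{x+1_k}(x+1_i+1_j)$ for $i,j,k\in S_0$. They equal

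$$\sigma_{ij}^k(x):=f(x+1_i+1_k)+f(x+1_j+1_k)-f(x+1_i+1_j)-f(x+1_k+1_k).\tag{5}$$

Submodularity is the case $k=0$, $i\neq j$. Checking all the indices gives a conclusive test in low dimensions.

**Proposition 3.** *On $\mathbb Z^n$, the conditions $\sigma^k_{ij}(x)\ge0$ for all $x$ and all $i,j,k\in S_0$ characterise gradient-bounded functions if and only if $n\le3$.*

For quadratic functions this reduces to the known fact that every metric on at most four points is hypermetric, while some metrics on five points are not [5].

## 4 Bellman operator properties

Our second main result identifies all functions to which an induction over time can apply.

**Theorem 4.** *Under Assumption 1, the following are equivalent for $f:\mathbb Z^n\to\mathbb R$.*

*(i) $f$ lies in an inductive family of functions with diminishing returns.*

*(ii) $f$ lies in an inductive family of submodular and concave extensible functions.*

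*(iii) $f$ lies in an inductive family of gradient-bounded functions.*

*(iv) There are disjoint, possibly empty, sets $A_1,A_2\subset S$, an affine function $\ell$ and a function $F:\mathbb Z^2\to\mathbb R$ such that*

$$f(x)=\ell(x)+F\big(x(A_1),x(A_2)\big),\qquad \max\{\nabla_1\nabla_1F,\nabla_2\nabla_2F\}\le\nabla_1\nabla_2F\le0.\tag{6}$$

The equivalence of (ii) and (iii) partly recovers the reasoning of [9]: if the two properties hold throughout an inductive family, the cuts are indeed valid. By (iv), however, such a family contains only functions that are effectively two-dimensional.

**Corollary 5.** *Under Assumption 1, no operator of the form (3) preserves the submodular and concave extensible functions on $\mathbb Z^n$ if $n\ge2$. None preserves the gradient-bounded functions if $n\ge3$.*

**Proof.** A preserved class would be inductive, so all its members would have the form (6) and be gradient-bounded. The function $-(x_1+2x_2)^2$ lies in the first class and is not gradient-bounded. The function $-\sum_sx_s^2$ lies in the second class by (2). It is not affine along any line, so for $n\ge3$ it is not of the form (6). ∎

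The corollary concerns a fixed arrival rate. It does not exclude results in which $\lambda$ is chosen after the terminal cost and the horizon, as in [8, Theorem 2].

## 5 Numerical example

With capacities, even the family (6) is lost.

**Proposition 6.** *Under Assumption 1, let $X$ be a box and $n\ge3$. Every non-empty inductive family contains a function that is not submodular and whose cut at $\bar x-\mathbf 1$ is invalid.*

**Proof.** For $A\subset S$ and $a\in\mathbb R$, put $w_s=e^{\beta a}$ for $s\in A$ and $w_s=e^{-\beta^2}$ otherwise. As $\beta\to\infty$, the operator (3) converges, uniformly over bounded sets of functions, to

$$f\mapsto f+\lambda\max\Big\{0,\ \max_{s\in A,\ x_s<\bar x_s}(a+\nabla_sf)\Big\}.$$

Starting from $V_5=0$, we apply four of these operators, with the parameters in Table 1. At states $x\ge\bar x-\mathbf 1$, the values depend only on which of the slots $1,2,3$ are still open. They are zero if none of the three is open.

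**Table 1.** Value functions by set of open slots.

| | $A$ | $a$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | any two | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|---|
| $V_4$ | $\{1,2\}$ | $1/\lambda$ | $1$ | $1$ | $0$ | $1$ | $1$ |
| $V_3$ | $\{1,3\}$ | $1/\lambda$ | $2-\lambda$ | $1$ | $1$ | $2$ | $2$ |
| $V_2$ | $\{1\}$ | $1$ | $2-\lambda$ | $1$ | $1$ | $2$ | $2+\lambda$ |
| $V_1$ | $\{1\}$ | $1$ | $2-\lambda$ | $1$ | $1$ | $2$ | $2+2\lambda-\lambda^2$ |

For $V_1$ and $x=\bar x-\mathbf 1$, the last row gives

$$G_x(x+1_2+1_3)=2+2-(2+2\lambda-\lambda^2)-(2-\lambda)=-\lambda(1-\lambda)<0.$$

This violates both validity and submodularity. By continuity, the violation persists for a large finite $\beta$. It then also persists when $V_5$ is replaced by $\varepsilon f$, where $f$ is any member of the family and $\varepsilon>0$ is small. By (4), the resulting function belongs to the family. ∎

In particular, three slots of capacity one, zero delivery cost and slot popularities that change over four periods already produce an invalid cut, at every arrival rate.

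## 6 Conclusions and future work

We have shown that validity of all forward-difference cuts is a local property of radius $n^{\Theta(n)}$, although validity of a single cut is not local. We have also characterised the functions for which logit pricing admits an inductive guarantee.

Three questions remain open. First, Theorem 2 only places the constant in the exponent between $1/2$ and $1$. Second, the proof of Theorem 4 uses unrestricted prices and does not cover the bounded price intervals in the case study of [9]. Third, we have not decided whether the particular value functions generated by constant parameters and an affine terminal cost are gradient-bounded. Under Assumption 1, Proposition 6 shows that an induction proving this for $n\ge3$ must use a hypothesis that depends on the scale or the slope of the value function, or on the stage.

## A Appendix

### A.1 Proof of Proposition 1

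Let $y:=(m,-m-1,1,0,\dots,0)$ and $K:=Y_+(0)\cup\{y\}$. On $\operatorname{conv}K$ we have $0\le x(S)\le1$. The face $x(S)=0$ is the segment $[0,y]$, and the face $x(S)=1$ is the simplex spanned by $1_1,\dots,1_n$. Since $y_3=1$, the integer points of $\operatorname{conv}K$ are exactly the points of $K$, and all of them are vertices.

Hence there is $\varepsilon>0$ such that every $x\in\mathbb Z^n$ has $\ell_1$-distance at least $\varepsilon$ from $\operatorname{conv}(K\setminus\{x\})$. For $x\in\mathbb R^n$, define

$$g(x):=\max_\mu\Big\{\mu_y-\varepsilon^{-1}\Big\|x-\sum_{p\in K}\mu_pp\Big\|_1\Big\},$$

where $\mu$ ranges over the probability vectors on $K$. For integer $x\ne y$ the norm is at least $\varepsilon\mu_y$, so $g(x)\le0$. Moreover, $g=0$ on $Y_+(0)$ and $g(y)=1$.

Both $g$ and $\min\{g,0\}$ are concave and $\varepsilon^{-1}$-Lipschitz in the $\ell_1$-norm, so their second differences are at most $2/\varepsilon$. Subtract $\varepsilon^{-1}x(S)(x(S)-1)$ from each. This term is convex, non-negative on $\mathbb Z^n$ and zero on $K$, and all its second differences equal $2/\varepsilon$.

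The two resulting functions are concave and submodular, and on $\mathbb Z^n$ they differ only at $y$. Both have the cut $H_0=0$, which is invalid for the first and valid for the second. ∎

### A.2 Proof of Theorem 2: upper bound

Suppose that $G_x(y)\ge0$ whenever $\|y-x\|_\infty\le n!$. We treat the remaining pairs by induction on $\|y-x\|_\infty$. Fix $x\in X^\circ$ and $y\in X$, put $v:=y-x$, and suppose that $|v_k|=\|v\|_\infty\ge n!+1$.

*Step 1: an intermediate state.* Let $\theta:=(n!+1)/|v_k|\le1$. The set

$$\{\tau\theta v+a\mid \tau\in\mathbb R,\ a\in\mathbb R^n,\ a_k=0,\ |\tau|+\|a\|_1<1\}$$

is convex, symmetric about the origin and has volume $2^n(n!+1)/n!>2^n$. By Minkowski's theorem, it contains a non-zero integer point $h$. We have $\tau\ne0$, since otherwise $\|h\|_1<1$, and by symmetry we may take $\tau>0$. With $t:=\tau\theta\in(0,1)$,

$$h=tv+a,\qquad \|a\|_1<1-t,\qquad 1\le t\|v\|_\infty=|h_k|\le n!.\tag{A.1}$$

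Let $z:=x+h=(1-t)x+ty+a$. If $X$ is a box, then for every $s\in S$,

$$-1<z_s<(1-t)(\bar x_s-1)+t\bar x_s+(1-t)=\bar x_s.$$

Hence $z\in X^\circ$ in all cases. Moreover,

$$\|y-z\|_\infty\le\|v\|_\infty-t\|v\|_\infty+\|a\|_\infty<\|v\|_\infty,$$

so $G_z(y)\ge0$ by the induction hypothesis.

*Step 2: comparison of the two cuts.* Since $|a_s|<1$, the integer $h_s$ is $tv_s$ rounded up or down. The same is true of $h_s+1$ if $a_s<0$, and of $h_s-1$ if $a_s>0$. By (A.1), all these integers have modulus at most $n!$.

The local inequalities therefore show that the affine function $\psi:=H_x-H_z$ satisfies

$$\psi(z+1_s)=G_x(z+1_s)\ge0\quad\text{if }s=0\text{ or }a_s<0,$$

$$\psi(x+1_s)=-G_z(x+1_s)\le0\quad\text{if }s=0\text{ or }a_s>0.$$

The point $p:=z+a^-$ is a convex combination of the points in the first line. The point $q:=x+a^+/(1-t)$ is a convex combination of those in the second. Thus $\psi(p)\ge0\ge\psi(q)$.

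By (A.1) we have $p=(1-t)q+ty$, so $\psi(y)\ge0$. It follows that $G_x(y)=G_z(y)+\psi(y)\ge0$. ∎

### A.3 Proof of Theorem 2: lower bound

Let $\chi(k)$ be the largest modulus of an entry of $B^{-1}$, over all invertible $B\in\{0,1\}^{k\times k}$. Alon and Vũ [2] proved that $\chi(k)=k^{(1/2+o(1))k}$. Fix a matrix $B$ with $|(B^{-1})_{11}|=\chi(k)$, which is possible after permuting rows and columns. Every equation of the system

$$B\xi+\eta 1_1=0,\qquad(\eta,\xi)\in\mathbb R\times\mathbb R^k,\tag{A.2}$$

states that a subset of the unknowns sums to zero. The system determines $\xi$ from $\eta$, with $|\xi_1|=\chi(k)|\eta|$.

Let $(m+1)(k+2)\le n$. Variables on which a function does not depend have no effect on its gaps, so we may assume equality. We identify $S$ with the cells of an array with $m+1$ rows and $k+2$ columns.

*Step 1: a long integer vector.* Impose the following equations on a real array.

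- In each row $i\le m$, the first $k+1$ entries solve (A.2). The unknowns $(\eta,\xi_1)$ occupy columns $(1,2)$ if $i$ is odd and columns $(2,1)$ if $i$ is even.
- For $i<m$, the entry $\xi_1$ of row $i$ and the entry $\eta$ of row $i+1$ sum to zero. These two entries lie in the same column.
- All row sums and column sums vanish. This determines the last row and the last column.

The solutions form a rational line, parametrised by the entry $\eta$ of the first row. Its integer points are the integer multiples of a vector $u$ with $\|u\|_\infty\ge\chi(k)^m$.

*Step 2: a quadratic function with few tight inequalities.* Each equation of the first two kinds states that the sum over some rectangle $I\times J$ is zero. Let $\mathcal A$ consist of $S$, all rows, all columns and, for each such rectangle, the four sets

$$I\times J,\quad I^c\times J^c,\quad I^c\times J,\quad I\times J^c.\tag{A.3}$$

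By (2), the function $f_0(x):=-\sum_{A\in\mathcal A}x(A)^2$ has the gaps

$$G_x(x+b)=q(b):=\sum_{A\in\mathcal A}b(A)\big(b(A)-1\big),$$

which are non-negative integers.

Suppose that $q(b)=0$, so that $b(A)\in\{0,1\}$ for all $A\in\mathcal A$. If $b(S)=0$, all row and column sums vanish, and we put $s:=0$. Otherwise exactly one row and one column have sum one, and we let $s$ be their common cell.

In both cases $b-1_s$ has zero row and column sums. Its sums over the sets (A.3) therefore have the form $\tau,\tau,-\tau,-\tau$. Adding $1_s$ changes at most one of them, so non-negativity forces $\tau=0$. Hence $b-1_s$ is an integer multiple of $u$.

Consequently, if $\|b\|_\infty\le\|u\|_\infty-2$, then either $q(b)\ge1$ or $b\in Y_+(0)$. In the latter case $G_x(x+b)=0$ for every function. Note also that $q(\pm u)=0$.

*Step 3: perturbation.* Since its row and column sums vanish, $u$ has at least four non-zero entries. Choose two of the same sign, $u_i$ and $u_j$, and let $c:=u_j1_i-u_i1_j$. Then

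$$\langle c,u\rangle=0,\qquad\sum_sc_s^2u_s=u_iu_j(u_i+u_j)\ne0.$$

Let $f(x):=f_0(x)-\varepsilon\langle c,x\rangle^2$ with $\varepsilon>0$. This function is concave. For small $\varepsilon$ it is submodular, because $S\in\mathcal A$. By Step 2, for small $\varepsilon$ its gaps are also non-negative for the finitely many $b$ with $\|b\|_\infty\le\|u\|_\infty-2$. By (2), its gap is negative at $b=u$ or at $b=-u$.

Thus $R(n)\ge\chi(k)^m-1$. Taking $m=\lfloor\ln n\rfloor$ and $k=\lfloor n/(m+1)\rfloor-2$ gives $m\ln\chi(k)=(1/2-o(1))\,n\ln n$. ∎

### A.4 Proof of Proposition 3

The quantities (5) are gaps, so the conditions are always necessary.

*Case I: $n\le3$.* Fix $x,y$ and write $y-x=\sum_{i\in S_0}b_i1_i$, with $b_0$ chosen so that $\sum_{i\in S_0} b_i=1$. We prove $G_x(y)\ge0$ by induction on $\sum_{i\in S_0}b_i^-$. If this sum is zero, then $y\in Y_+(x)$ and the gap vanishes.

Otherwise, let $b_s\ge1$ be a largest and $b_l\le-1$ a smallest coefficient. Define $\varphi:=\nabla_sf-\nabla_lf$. For all $z\in\mathbb Z^n$ and $i\in S_0$,

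$$\varphi(z+1_s)-\varphi(z+1_i)=-\sigma^s_{il}(z),\qquad \varphi(z+1_i)-\varphi(z+1_l)=-\sigma^l_{is}(z).$$

Hence $\varphi$ does not increase along the steps $1_s-1_i$ and $1_i-1_l$. We can write

$$y-1_s-x=\sum_{i\ne s,l}\big[b_i^-(1_s-1_i)+b_i^+(1_i-1_l)\big]+c\,(1_s-1_l),$$

where

$$c=b_s-1-\sum_{i\ne s,l}b_i^-=-b_l-\sum_{i\ne s,l}b_i^+.$$

We claim that $c\ge0$. This is clear if one of the last two sums vanishes. Otherwise, since $n\le3$, there are exactly two further indices, with $b_i>0>b_j$. Then $2c=(b_s-b_i)+(b_j-b_l)-1\ge-1$, and the claim follows because $c$ is an integer.

Therefore $\varphi(y-1_s)\le\varphi(x)$, which is equivalent to $G_x(y)\ge G_x(y-1_s+1_l)$. The right-hand side is non-negative by the induction hypothesis.

*Case II: $n\ge4$.* On the unit sphere in $\mathbb R^3$, let $p_1,p_2,p_3$ form an equilateral triangle on the equator and let $p_0,p_4$ be the poles. Put $p_s:=p_0$ for $s>4$, and

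$$f(x):=-\Big\|p_0+\sum_{s\in S}x_s(p_s-p_0)\Big\|_2^2.$$

Then $\sigma_{ij}^k=\|p_i-p_k\|_2^2+\|p_j-p_k\|_2^2-\|p_i-p_j\|_2^2$. This is non-negative, because distinct points have squared distance $2$, $3$ or $4$. However, $H_0=-1$ while $f(1_1+1_2+1_3-1_4)=0$. ∎

### A.5 Proof of Theorem 4: (i) implies (iv)

Call a function *stable* if it has diminishing returns and so do all its images under finite compositions of the operators (3). By (4), a function satisfying (i) is stable.

The set of stable functions is closed under these operators and under adding constants. It is also closed under pointwise limits, because each value of an image depends continuously on finitely many values of the original function.

Let $w_s\to0$ for all $s\ne k$. First take $w_k=e^{\beta a}$ and let $\beta\to\infty$. Alternatively, take $w_k=e$, subtract the constant $\lambda/\beta$ and let $\beta\to0$. These two limits show that stability is preserved by

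$$\mathcal M_{k,a}f:=f+\lambda(a+\nabla_kf)^+\qquad\text{and}\qquad\mathcal L_kf:=f+\tfrac\lambda2\nabla_kf.$$

For $i,j\in S_0$, write $\kappa_{ij}:=-\nabla_i\nabla_jf\ge0$. A superscript indicates a function other than $f$.

*Step 1: an exchange inequality.* We show that every stable $f$ satisfies

$$\kappa_{ij}\ge\min\{\kappa_{ik},\kappa_{jk}\}\qquad\text{for } i,j,k\in S,\ k\notin\{i,j\},\tag{A.4}$$

where $i=j$ is allowed. This is the inequality familiar from gross substitutes and M$^\natural$-concavity [7,10,13]. Here it is forced by the dynamics.

Fix $x$, and let

$$a:=-\max\{\nabla_kf(x+1_i),\nabla_kf(x+1_j)\},\qquad f_N:=\mathcal M_{k,a}^Nf.$$

Clearly $f_N\ge f$. By diminishing returns, $a+\nabla_kf\le0$ on the rays from $x+1_i$ and $x+1_j$ in direction $1_k$. By induction, $f_N=f$ on these rays. Furthermore,

$$f_{N+1}(x)\ge(1-\lambda)f_N(x)+\lambda\big(a+f(x+1_k)\big),$$

so $\liminf_Nf_N(x)\ge a+f(x+1_k)$. Every $f_N$ has diminishing returns, and letting $N\to\infty$ gives

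$$a+f(x+1_k)+f(x+1_i+1_j)\le f(x+1_i)+f(x+1_j).$$

This reads $\kappa_{ij}(x)\ge a+\nabla_kf(x)=\min\{\kappa_{ik}(x),\kappa_{jk}(x)\}$, as required.

*Step 2: equivalent slots.* For $i,j\in S_0$, write $i\sim j$ if $\nabla_if-\nabla_jf$ is constant. This is an equivalence relation. By (A.4) we have $0\le\kappa_{ij}\le\kappa_{ii}$, so

$$\delta_{ij}:=\kappa_{ii}+\kappa_{jj}-2\kappa_{ij}\ge0.$$

We claim that $\delta_{ij}\equiv0$ implies $i\sim j$, that is, $\kappa_{ik}=\kappa_{jk}$ for all $k\in S$. If $j=0$, this follows from $0\le\kappa_{ik}\le\kappa_{ii}=0$.

If $i,j\in S$ are distinct, then $\kappa_{ii}=\kappa_{ij}=\kappa_{jj}$, which covers $k\in\{i,j\}$. For any other $k$, (A.4) gives $\kappa_{ik}\ge\min\{\kappa_{ij},\kappa_{jk}\}=\kappa_{jk}$. The reverse inequality follows by symmetry.

*Step 3: there are at most three classes.* Suppose otherwise. After relabelling the slots, the indices $0,1,2,3$ are pairwise inequivalent. By Step 2, each of the six functions $\delta_{ij}$ with $0\le i<j\le3$ is positive at some point. Choose $z$ and $N$ such that these six points lie between $z+\mathbf 1$ and $z+N\mathbf 1$.

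The function $g:=\mathcal L_1^N\cdots\mathcal L_n^Nf$ is stable. It is a combination, with strictly positive weights, of the translates $f(\cdot+u)$ for $u\in\{0,\dots,N\}^n$. Therefore

$$\delta_{ij}^g>0\ \text{ on }z+\{0,1\}^n,\qquad0\le i<j\le3.\tag{A.5}$$

For every $w\in(0,\infty)^n$, the function $h:=\mathcal T_{w,1}g$ is stable. By (A.4), two of the numbers $\kappa_{12}^h(z)$, $\kappa_{13}^h(z)$, $\kappa_{23}^h(z)$ coincide. Their three differences are thus real-analytic functions of $w$, on a connected open set, whose product vanishes. Hence one of the differences vanishes identically.

After permuting the slots $1,2,3$, we have $\kappa_{12}^h(z)=\kappa^h_{13}(z)$ for all $w$. Equivalently,

$$h(z^1)+h(z^2)=h(z^3)+h(z^4),$$

where

$$z^1:=z+1_1+1_2,\quad z^2:=z+1_3,\quad z^3:=z+1_1+1_3,\quad z^4:=z+1_2.$$

Letting $w\to0$ gives the same identity for $g$. Subtracting the two identities and using (3), we obtain

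$$W(L_1)+W(L_2)=W(L_3)+W(L_4),\qquad L_m(w):=\sum_{s\in S}w_se^{\nabla_sg(z^m)}.$$

Now replace $w$ by $\tau w$ and use $W(u)=u-u^2+O(u^3)$ as $\tau\to0$. This yields

$$L_1+L_2=L_3+L_4,\qquad L_1^2+L_2^2=L_3^2+L_4^2.$$

Hence $(L_4-L_1)(L_4-L_2)=0$ for all $w$, and one of these two linear forms is zero.

If $L_4=L_1$, the coefficient of $w_1$ gives $\delta_{01}^g(z+1_2)=0$. If $L_4=L_2$, then $\kappa^g_{s2}(z)=\kappa^g_{s3}(z)$ for all $s$, so $\delta_{23}^g(z)=0$. Both cases contradict (A.5).

*Step 4: the representation.* Let $A_1,A_2$ be the classes that do not contain $0$, with representatives $i_1,i_2$. A missing class is taken to be empty, with representative $0$. The class of $0$ is also represented by $0$.

Let $\ell$ be the linear function whose $s$-th coefficient is the constant $\nabla_sf-\nabla_if$, where $i$ represents $s$. Then $f-\ell$ is invariant under each translation $1_s-1_i$. Therefore (6) holds with $F(y):=f(y_11_{i_1}+y_21_{i_2})$. The inequalities for $F$ follow from $0\le\kappa_{ij}\le\kappa_{ii}$. ∎

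### A.6 Proof of Theorem 4: remaining implications

By (1), (iii) implies (ii) and (ii) implies (i). It remains to show that the functions (6) are gradient-bounded and form an inductive family. The preservation argument is a variant of the two-product inductions used in work such as [16], and we include it for completeness.

*Step 1: validity.* The inequalities for $F$ in (6) state that $\sigma_{ij}^k\ge0$ whenever $\{i,j,k\}=\{0,1,2\}$. The remaining conditions of Proposition 3 follow, since $\sigma_{ii}^k=\sigma_{ij}^k+\sigma_{kj}^i$ and $\sigma^k_{kj}=0$. Thus $F$ is gradient-bounded.

The linear map $\pi(x):=(x(A_1),x(A_2))$ sends $Y_+(x)$ into $Y_+(\pi(x))$. Hence every cut of $f=\ell+F\circ\pi$ has the form $\ell+H\circ\pi$, where $H$ is a cut of $F$. So $f$ is gradient-bounded.

*Step 2: the reduced operator.* The family (6) is clearly closed under positive scaling and under adding affine functions. By (3), $\mathcal Tf=\ell+\hat F\circ\pi$, where $\hat F(y)=\Phi(F(y),F(y+1_1),F(y+1_2))$ and

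$$\Phi(v):=v_0+\frac\lambda\beta W(\omega_0+u_1+u_2),\qquad u_m:=\omega_me^{\beta(v_m-v_0)},$$

for some constants $\omega_0,\omega_1,\omega_2\ge0$. Adding a constant to all arguments adds the same constant to $\Phi$.

The function $W$ is increasing and concave. Moreover, $uW'(u)=W(u)/(1+W(u))$ is increasing and less than one. For $m\in\{1,2\}$, it follows that

$$\partial_m\Phi=\lambda u_mW'\ge0,\qquad\partial_0\Phi=1-\lambda(u_1+u_2)W'\ge0,$$

$$\partial_1\partial_2\Phi=\lambda\beta u_1u_2W''\le0,\qquad\partial_0\partial_m\Phi=-\lambda\beta u_m\big(W'+(u_1+u_2)W''\big)\le0.$$

So $\Phi$ is non-decreasing and submodular on $\mathbb R^3$.

*Step 3: preservation.* Fix $y$ and $\{i,j,k\}=\{0,1,2\}$. For indices $p,q$, let $v^{pq}$ be the vector with entries $v^{pq}_m:=F(y+1_p+1_q+1_m)$. We list entries in the order $m=i,j,k$. We must show that

$$\Phi(v^{ik})+\Phi(v^{jk})\ge\Phi(v^{ij})+\Phi(v^{kk}).\tag{A.6}$$

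Write $v^{ik}=v^{kk}+a+c\mathbf 1$ and $v^{jk}=v^{kk}+b+c'\mathbf 1$, with $c,c'$ chosen so that $a_k=b_k=0$. Let $\eta:=\sigma_{ij}^k(y+1_k)\ge0$, where $\sigma$ refers to $F$. Expanding (5) gives

$$a=\big(-\eta-\sigma^i_{jk}(y+1_k),\,-\eta,\,0\big),\qquad b=\big(-\eta,\,-\eta-\sigma^j_{ik}(y+1_k),\,0\big).$$

Thus, elementwise, $\max\{a,b\}\ge-\eta\mathbf 1$ and $\min\{a,b\}=(a_i,b_j,0)$. We also have

$$v^{ij}_m=v^{kk}_m+a_m+b_m+c+c'-\sigma_{ij}^k(y+1_m).$$

Checking $m=i,j,k$ in turn shows that

$$v^{ij}\le v^{kk}+\min\{a,b\}+(c+c'-\eta)\mathbf 1.$$

Submodularity and then monotonicity of $\Phi$ now give

$$\begin{aligned}\Phi(v^{ik})+\Phi(v^{jk})&\ge c+c'+\Phi\big(v^{kk}+\max\{a,b\}\big)+\Phi\big(v^{kk}+\min\{a,b\}\big)\\&\ge\big(\Phi(v^{kk})-\eta\big)+\big(\Phi(v^{ij})+\eta\big).\end{aligned}$$

This is (A.6), so $\hat F$ satisfies the inequalities in (6). ∎
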